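# Rate-Optimal Recursive EM for Network Endpoint Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Justice and Hero estimate the routing and tracking parameters of a network with a recursive EM algorithm, and state that the estimates converge to fixed points of exact EM. We show that this can fail for every choice of their forgetting factors, and we prove stronger conclusions for a corrected recursion without forgetting. We assume a fixed network, i.i.d. measurements with an arbitrary law, and a positive lower bound on the parameters. The recursion uses memory linear in the number of parameters and two exact E-steps per measurement. Its estimates converge almost surely to a single global maximizer of the expected log-likelihood, and their stationarity residual after $k$ measurements is $O(\sqrt{\log\log k/k})$. Neither concavity, identifiability nor a nonsingular Hessian is required. No estimator can improve this order, even on a network with two sensors. Up to logarithmic factors, the residual bound also holds with high probability uniformly over all laws, whereas general online methods guarantee $k^{-1/3}$. The constants depend on the network, and global optimality is obtained only asymptotically.

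**Index Terms**

Network measurement, recursive EM algorithm, variance reduction, law of the iterated logarithm, near-critical values

## I. Introduction

A message crossing a monitored network activates some of the sensors placed in it, usually in an uncertain order. To infer the endpoints of the message from this pattern, one must learn how traffic is routed. Justice and Hero [1], building on the model of [2], do this online with a recursive EM algorithm in the style of Titterington [3]. Their Theorem 1 states that the routing and tracking estimates converge. Their Theorem 2 states that the limits are asymptotically fixed points of the exact EM algorithm, which stores every measurement. They give no rate, and they note that the limits need not be maxima.

Both theorems can fail, because with fixed forgetting factors the latest measurements never lose their influence. This paper removes the forgetting, corrects the recursion, and recovers both conclusions with an optimal rate. Throughout, the measurements are i.i.d., the E-steps are exact, and the parameters are bounded away from zero, as they also are in [1]. With $\psi_k=\sqrt{\log\log k/k}$, we prove the following.

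- For every law, the estimates converge almost surely to one *global* maximizer of the expected log-likelihood, with stationarity residual $O(\psi_k)$ (Theorem 1).
- With high probability, the residual is at most $k^{-1/2}$ times a power of $\log k$, at all times and with constants independent of the law (Theorem 2).
- On the parameter rows that the measurements involve, an exact EM step moves the estimate, or its limit, by $O(\psi_k)$ (Theorem 3).
- The order $\psi_k$ of the residual is the best possible for any estimator (Theorem 4).

Cappé and Moulines [4] prove that online EM approaches the set of stationary points under a stability assumption. They obtain a $k^{-1/2}$ rate, after averaging, at a nondegenerate maximum. Nondegeneracy fails in endpoint localization: under a uniform endpoint prior, the likelihood of a suspect depends on the rows belonging to the sources only through their sum. For analytic objectives, Tadić [5] and Dereich and Kassing [6] prove that stochastic gradient methods converge to a single critical point. The rates in [5] depend on the Łojasiewicz exponent.

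Without conditions on the maxima, the known residual rate of online EM is $k^{-1/4}$, up to logarithms [7]. Variance reduction improves the gradient residual to $k^{-1/3}$ [8]–[10], and has been applied to EM for finite sums [11]. The exponent $1/3$ is optimal for general smooth problems whose dimension may grow with $k$ [12]. The exponent $1/2$ is known under convexity [13], [14], and corresponding rates are known under a global gradient domination inequality, which excludes suboptimal stationary points [15]. Here we reach $1/2$ with none of these conditions and with memory of the same order as in [1]. In exchange, our constants depend on the dimension and can be very large.

Several ingredients are borrowed. The corrected E-step is the estimator of ROOT-SGD [14]. Normalized steps with a threshold appear in SPIDER [8], and variance reduction is tied to path length in [8], [16]. Proximal M-steps are studied in [17], and the restarts are random search [18]. Our bounds on near-critical values follow Yomdin [19] and the talweg argument of D'Acunto and Kurdyka [20]; Josz [21] uses related length bounds for deterministic gradient descent. The new step is to couple these ideas. The statistical error of our recursion is controlled by the distance it has traveled. Because it moves only when ascent is statistically significant, that distance is controlled by the measure of the near-critical values.

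Section II sets up the model, and Section III gives the counterexample and the new estimator. Convergence is analyzed in Section IV and the lower bound in Section V. Section VI lists open questions.

## II. Measurement Model

### A. Path Likelihoods

The coordinates of the parameter $x\in\mathbb R^D$ are partitioned into rows. Fix $\delta>0$ smaller than the reciprocal of every row size, and let

$$C=\Big\{x:\ x_e\ge\delta\ \text{for all } e,\quad \sum_{e\in I}x_e=1\ \text{for every row } I\Big\}. \tag{1}$$

A path is recorded as a vector $\chi$ of $D$ nonnegative integer transition counts whose sum is at most a fixed $n\ge1$. A measurement $Z$ is a probability distribution on paths. With $x^\chi=\prod_e x_e^{\chi_e}$, its likelihood and E-step statistic are

$$p(x;Z)=\sum_\chi Z(\chi)x^\chi,\qquad c(x;Z)=\frac1{p(x;Z)}\sum_\chi \chi\,Z(\chi)x^\chi. \tag{2}$$

This covers both estimation problems of [1], where $\Gamma$ is the set of sensors, $\Delta$ is the set of destinations, and $n=|\Gamma|+1$.

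- For routing, $x=(\theta^d_{ij})$ and $Z$ is the distribution of the sensor ordering.
- For tracking, $x_{ij}=(1+\beta_0\beta_{ij})/(|\Gamma|+|\Delta|+\beta_0)$ and $Z$ is the joint distribution of ordering and endpoints. Here $\delta$ is chosen so that the $\beta_{ij}$ have a positive lower bound.

A clock tick with no measurement corresponds to $\chi=0$. The two problems are handled by separate copies of one estimator.

We assume that $Z_1,Z_2,\dots$ are i.i.d. with an arbitrary law $\pi$, and put

$$F(x)=\mathbf E\log p(x;Z),\qquad F^*=\max_C F,\qquad c_\pi(x)=\mathbf E\,c(x;Z),\qquad H=n^2/\delta^2 .$$

On the cube $[\delta,1]^D$ we have $\delta^n\le p\le1$ and $\|c\|\le n$. Differentiation gives

$$\partial_e\log p=c_e/x_e,\qquad \partial_{e'}c_e=\operatorname{Cov}(\chi_e,\chi_{e'})/x_{e'},$$

where the covariance is taken under the posterior on paths. The covariance matrix has norm at most $n^2$. Hence $c$ is $\delta H$-Lipschitz, $\|\nabla F\|\le n/\delta$, and $\nabla F$ is $H$-Lipschitz.

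On a complex neighborhood of the cube that does not depend on $Z$, we have $\operatorname{Re}p\ge\delta^n/2$. Thus $F$ is analytic near $C$, and each derivative of $c(\cdot;Z)$ is bounded on the cube uniformly in $Z$.

### B. Exact EM and Stationarity

Without forgetting, the exact EM step of [1] is

$$M_k(x)=\arg\max_{y\in C}\Big\{\sum_e\log y_e\sum_{t\le k}c_e(x;Z_t)+R_k(y)\Big\}. \tag{3}$$

The log-prior $R_k$ is $\beta_0\sum\hat\beta_{ij}(k)\log\theta^d_{ij}$ for routing and $\gamma_0\sum\hat\gamma_{ij}\log\beta_{ij}$ for tracking, with $\hat\gamma_{ij}>0$. We use only that $R_k$ is a sum of strictly concave functions of the rows, with gradient bounded on $C$ uniformly in $k$.

Define the stationarity residual $r$ by

$$\Phi(x,v)=\max_{x+h\in C}\big\{\langle v,h\rangle-\tfrac12\|h\|^2\big\},\qquad r(x)=\Phi(x,\nabla F(x))^{1/2}. \tag{4}$$

It vanishes exactly at the KKT points of $F$ on $C$. If no inequality constraint binds in (4), then $\sqrt2\,r$ is the norm of the gradient along $C$. Always $r\le n/\delta$.

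For $\mu\ge1$ and $y\in C$ we have

$$\max_{x+h\in C}\big\{\langle v,h\rangle-\tfrac\mu2\|h\|^2\big\}\ge\Phi(x,v)/\mu, \tag{5}$$

$$\Phi(x,v+w)\le2\Phi(x,v)+\|w\|^2, \tag{6}$$

$$\langle\nabla F(x),y-x\rangle\le\sqrt2\,r(x)\|y-x\|+2r(x)^2. \tag{7}$$

For (5), divide the maximizer in (4) by $\mu$. For (6), use $\langle w,h\rangle\le\|w\|^2+\|h\|^2/4$ and test (4) with $h/2$. For (7), test (4) with $\omega(y-x)$, where $\omega=\min\{1,\sqrt2\,r(x)/\|y-x\|\}$, letting $\omega\downarrow0$ if $r(x)=0$.

## III. Parameter Estimation

### A. Failure of Fixed Forgetting

The estimator of [1] accumulates the routing and tracking statistics as $\bar c(k)=a\bar c(k-1)+c(k)$ and $\bar g(k)=b\bar g(k-1)+g(k)$. Lemma 1 of [1] treats these sums as nondecreasing, which they are not.

**Proposition 1** *There are a network and i.i.d. measurements such that, for all $a,b\in[0,1)$, almost surely neither of the estimates $\hat\theta(k)$, $\hat\beta(k)$ of [1] converges. The output of the discounted exact EM step for $\beta$ does not converge either, whatever its input.*

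*Proof:* Take one source $s$, one destination $d$, sensors $1$ and $2$, and all $\hat\gamma_{ij}$ equal to $\hat\gamma>0$. Each tick brings a probe or a suspect that activates exactly one sensor, and the four possibilities are equally likely. The path is then known, so the E-step does not depend on the parameter.

Row $s$ of $\hat\beta(k)$, and of the discounted exact EM output, is the maximizer over the simplex of

$$\sum_{j=1,2}\bar g_{sj}(k)\log(1+\beta_0\beta_{sj})+\gamma_0\hat\gamma\sum_j\log\beta_{sj}.$$

This maximizer is continuous in $\bar g$. Also $\hat\theta_{sj}=(\bar c_{sj}+\beta_0\hat\beta_{sj})/(\sum_l\bar c_{sl}+\beta_0)$.

Almost surely there are arbitrarily long stretches consisting of suspects through sensor 1. At the ends of such stretches, $(\bar g_{s1},\bar g_{s2})\to(1/(1-b),0)$ and $\bar c\to0$. Both rows then tend to the same limit, whose Lagrange conditions give $\beta_{s1}>\beta_{s2}$. Stretches through sensor 2 give a limit with the opposite inequality. ■

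So with fixed discounting no estimator can satisfy Theorem 2 of [1] on all inputs. From now on $a=b=1$.

### B. The Corrected Recursion

Fix $\alpha\in(0,1)$ and put $\Lambda_k=\log\big(6(2+\log_2k)^4/\alpha\big)$. A *run* starts from a point $x_0=x_1\in C$ with $S_0=0$ and $\lambda_1=1$. Its step $t$, taking place at tick $k$, has three parts.

1. **E-step.** Set
$$S_t=S_{t-1}+t\,c(x_t;Z_k)-(t-1)\,c(x_{t-1};Z_k). \tag{8}$$
Let $\tilde S_t$ be $S_t/t$ with each coordinate clipped to $[0,n]$.

2. **M-step.** Let $y_t$ attain the maximum in
$$\hat r_t^{\,2}=\max_{y\in C}\Big\{\sum_e\tilde S_{t,e}\log\frac{y_e}{x_{t,e}}-\frac12\|y-x_t\|^2\Big\},\qquad \hat r_t\ge0. \tag{9}$$

3. **Move or rest.** Put $\tau_t=40H\lambda_t\sqrt{\Lambda_k/t}$. If $\hat r_t>\tau_t$, the step is a *move*:
$$x_{t+1}=x_t+\frac{\lambda_t}{t\,\hat r_t}(y_t-x_t),\qquad \lambda_{t+1}=\lambda_t\Big(1+\frac1t\Big). \tag{10}$$
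Otherwise it is a *rest*, and $x_{t+1}=x_t$, $\lambda_{t+1}=\lambda_t$.

At a move, $\lambda_t/(t\hat r_t)\le1/(40H)$, so $x_{t+1}\in C$. Strong concavity in (9) gives $\|y_t-x_t\|^2\le2\hat r_t^{\,2}$. Hence at every step

$$\|x_{t+1}-x_t\|\le\sqrt2\,(\lambda_{t+1}-\lambda_t)\le\sqrt2\,\lambda_t/t. \tag{11}$$

Thus $\lambda_t$ bounds the distance traveled, up to a factor $\sqrt2$.

### C. Restarts and Output

The first run starts at tick 1 from any point of $C$. For each $j\ge1$, let $z_j$ be the current point of the current run after tick $2\cdot4^j$. At that time draw $\xi_j$ uniformly from $C$, independently of the past.

Over the ticks $2\cdot4^j<k\le4^{j+1}$, average $\log p(\xi_j;Z_k)-\log p(z_j;Z_k)$ while the run continues. If this average exceeds $1/j$, end the run after tick $4^{j+1}$ and start a new one from $\xi_j$.

The output $\hat x(k)$ is the point $x_t$ of the rest with the smallest threshold $\tau_t$ among all rests of all runs up to tick $k$. Ties go to the earliest rest, and before the first rest the output is the initial point.

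The estimator stores $O(D)$ numbers. Each tick needs two E-steps, at most two further likelihood evaluations, and one M-step that separates over the rows. The prior is not used, since its relative weight in (3) is $O(1/k)$.

## IV. Convergence Analysis

The letter $K$ denotes constants that depend only on $C$ and $n$ and may change from line to line. The *finite case* is the case where $\pi$ is supported on a prescribed finite list of measurements; there $K$ may also depend on the list, but not on $\pi$. An example is the setting with no ordering information and a fixed endpoint prior.

We use the inequality of Pinelis [22, Thm. 3.5]. If $N_t$ is a martingale in a separable Hilbert space, with $N_0=0$ and increments of norm at most 1, then

$$\mathbf P\Big(\max_{t\le T}\|N_t\|\ge u\Big)\le2e^{-u^2/(2T)}. \tag{12}$$

Put $v_{t,e}=\tilde S_{t,e}/x_{t,e}$, and call a step *accurate* if $\|v_t-\nabla F(x_t)\|\le\tau_t/2$.

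**Lemma 1** *With probability at least $1-\alpha$, all steps of all runs are accurate. Almost surely, only finitely many steps are inaccurate.*

*Proof:* Consider the $i$th run. The quantities $x_t$, $x_{t-1}$ and $\lambda_t$ are determined before the measurement of step $t$ arrives. So the conditional mean of $S_t-S_{t-1}$ is $tc_\pi(x_t)-(t-1)c_\pi(x_{t-1})$, and $S_t-tc_\pi(x_t)$ is a martingale.

By (11) and the Lipschitz bound on $c$,

$$\|S_t-S_{t-1}\|\le n+\sqrt2\,\delta H\lambda_t\le(1+\sqrt2)\,\delta H\lambda_t .$$

The martingale increments therefore have norm at most $5\delta H\lambda_t$. Dividing them by $5\delta H\lambda_t$ gives a martingale $N_t$ as in (12). We keep it constant after the run ends, and set it to zero if the run never starts. Since $\lambda_t$ is nondecreasing, summation by parts gives

$$\|S_t-tc_\pi(x_t)\|\le10\,\delta H\lambda_t\max_{u\le t}\|N_u\|.$$

Clipping does not increase the error, and $x_{t,e}\ge\delta$. So step $t$ is accurate whenever $\max_{u\le t}\|N_u\|\le2\sqrt{t\Lambda_k}$.

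For $m\ge0$, let $L_{i,m}=\log(6i^2(m+1)^2/\alpha)$, and let $E_{i,m}$ be the event that $\max_{u\le2^m}\|N_u\|^2\ge2^{m+1}L_{i,m}$. By (12), $\mathbf P(E_{i,m})\le\alpha/(3i^2(m+1)^2)$. These probabilities sum to less than $\alpha$.

If step $t\in(2^{m-1},2^m]$ takes place at tick $k$, then both $i$ and $m+1$ are at most $2+\log_2k$, so $L_{i,m}\le\Lambda_k$. The step is therefore accurate outside $E_{i,m}$. The union bound and the Borel–Cantelli lemma give the two claims. ■

**Lemma 2** *At an accurate rest, $r(x_t)\le\sqrt{5H}\,\tau_t$. At an accurate move, put $\eta_t=\sqrt{5H}\,\hat r_t$. Then $r(x_t)\le\eta_t$ and*

$$\frac{\eta_t(\lambda_{t+1}-\lambda_t)}{3\sqrt H}\le F(x_{t+1})-F(x_t)\le2\eta_t^2. \tag{13}$$

*Proof:* By Taylor's formula, the objective in (9) is at least $\langle v_t,y-x_t\rangle-H\|y-x_t\|^2$. So (5) gives $\Phi(x_t,v_t)\le2H\hat r_t^{\,2}$. Then (6) gives $r(x_t)^2\le4H\hat r_t^{\,2}+\tau_t^2/4$, which proves both bounds on $r$.

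At a move, put $h=y_t-x_t$ and $\omega=\lambda_t/(t\hat r_t)$. Concavity of the logarithm gives $\langle v_t,h\rangle\ge\hat r_t^{\,2}+\|h\|^2/2$. Since $H\omega\le1/40$ and $\tau_t<\hat r_t$,

$$F(x_{t+1})-F(x_t)\ge\omega\Big(\hat r_t^{\,2}+\tfrac14\|h\|^2-\tfrac12\hat r_t\|h\|\Big)\ge\tfrac34\,\omega\hat r_t^{\,2}=\tfrac34\,\hat r_t(\lambda_{t+1}-\lambda_t).$$

This implies the lower bound in (13). By (4) and smoothness, the same difference is at most $r(x_t)^2+H\|h\|^2\le7H\hat r_t^{\,2}\le2\eta_t^2$. ■

Thus an accurate move passes only through values of $F$ that are nearly critical at scale $\eta_t$. We next show that such values are scarce.

Let $\mathcal N(y)$ be the normal cone of $C$ at $y$, and write $|\cdot|$ for Lebesgue measure. For $P$ smooth near $C$, put

$$\sigma_P(y)=\operatorname{dist}(\nabla P(y),\mathcal N(y)),\qquad W_P(\eta)=\{P(y):y\in C,\ \sigma_P(y)\le\eta\}.$$

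**Lemma 3** *Let $P$ be a polynomial of degree at most $m\ge1$, or let $P=F$ in the finite case. There is a number $B$, with $B\le(2m)^K$ or $B\le K$ respectively, such that each $W_P(\eta)$ has at most $B$ connected components and*

$$\int_0^\infty|W_P(\eta)|\,\eta^{-2}\,d\eta\le B. \tag{14}$$

*In particular, $|W_P(\eta)|\le B\eta$.*

*Proof:* The function $\sigma_P$ is lower semicontinuous. For $f\in P(C)$, let $\nu(f)$ be its minimum on the compact set $C\cap P^{-1}(f)$, and let $y(f)$ be the lexicographically least minimizer. Then $W_P(\eta)=\{f:\nu(f)\le\eta\}$.

A vector $w$ lies in $\mathcal N(y)$ exactly when $\langle w,z-y\rangle\le0$ for all vertices $z$ of $C$. Hence the subsets $W_P(\eta)$ and $\{f:y_e(f)=u\}$ of the line are defined by first-order formulas in $P$ and $\nabla P$ whose shape depends only on $C$. We bound their numbers of components in each case.

- If $P$ is a polynomial, these formulas involve a fixed number of variables and a fixed number of polynomials of degree at most $2m$. Quantifier elimination [23, Thm. 14.16] turns such a formula into a quantifier-free one with at most $(2m)^K$ polynomials of degree at most $(2m)^K$, whatever the coefficients. So each set has at most $B_0=(2m)^K$ components, after enlarging $K$.
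- In the finite case, the sets form families with parameters $\pi,\eta,u$ that are definable in the real exponential field. This structure is o-minimal [24], so the number of components is bounded by some $B_0$ independent of the parameters [25, Ch. 3].

In both cases $f\mapsto y(f)$ is definable. So $P(C)$ splits into finitely many points and open intervals on which $y$ is $C^1$ and each $y_e$ is constant or strictly monotone [25, Chs. 3, 7].

Fix $f$ in such an interval and $w\in\mathcal N(y(f))$. The function $f'\mapsto\langle w,y(f')\rangle$ is maximal at $f$, so $\langle w,y'(f)\rangle=0$. Differentiating $P(y(f))=f$ now gives

$$1=\langle\nabla P(y(f))-w,\,y'(f)\rangle,$$

and hence $1\le\nu(f)\|y'(f)\|$. For all but finitely many $u$, the set $\{f:y_e(f)=u\}$ is finite and so has at most $B_0$ points. By Tonelli's theorem and a change of variables,

$$\int_0^\infty\frac{|W_P(\eta)|}{\eta^2}\,d\eta=\int_{P(C)}\frac{df}{\nu(f)}\le\sum_e\int|y_e'(f)|\,df=\sum_e\int_\delta^1\#\{f:y_e(f)=u\}\,du\le DB_0 .$$

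Take $B=DB_0$. The last assertion holds because $W_P(\eta)$ increases with $\eta$. ■

For integers $i\ge0$, define

$$U(\eta)=\{F(x)+u:\ x\in C,\ r(x)\le\eta,\ 0\le u\le2\eta^2\},\qquad b_i=2^i\,|U(2^{-i})|.$$

**Lemma 4**

*(a) For every law, $b_i\le K(i+1)^K$.*

*(b) In the finite case, $\sum_ib_i\le K$.*

*(c) For every law there are a finite set $V\ni F^*$, an exponent $\kappa\in(0,1]$ and a constant $K_\pi$ such that*

$$\operatorname{dist}(F(x),V)\le K_\pi\,r(x)^{1+\kappa}\qquad(x\in C). \tag{15}$$

*Consequently $b_i=O(2^{-i\kappa})$.*

*Proof:* Let $r(x)\le\eta$, and let $y=x+h$, where $h$ attains the maximum defining $r(x)$. Then

$$\|h\|^2\le2\eta^2,\qquad 0\le\langle\nabla F(x),h\rangle\le2\eta^2,\qquad \nabla F(x)-h\in\mathcal N(y).$$

Therefore

$$\sigma_F(y)\le3H\eta,\qquad|F(y)-F(x)|\le3H\eta^2. \tag{16}$$

In particular, $U(\eta)$ lies within distance $5H\eta^2$ of $W_F(3H\eta)$.

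(a) The polynomial $P=-\sum_{l=1}^m\mathbf E(1-p(\cdot;Z))^l/l$ has degree at most $nm$, and $\nabla(F-P)=\mathbf E[(1-p)^m\nabla\log p]$. Hence on $C$

$$|F-P|\le\delta^{-n}(1-\delta^n)^m,\qquad\|\nabla F-\nabla P\|\le(n/\delta)(1-\delta^n)^m .$$

For $\eta=2^{-i}$, some $m\le K(i+1)$ makes both bounds at most $\eta$. Then $U(\eta)$ lies within $6H\eta$ of $W_P(4H\eta)$. Lemma 3 gives $|U(\eta)|\le16HB\eta$ with $B\le(2nm)^K$.

(b) Lemma 3 with $P=F$ gives $b_i\le2^i|W_F(3H2^{-i})|+10HB2^{-i}$. By (14) and monotonicity, the first terms sum to at most $6HB$.

(c) The Łojasiewicz inequality [26] says that if $G$ is analytic near $y_0$, then $|G(y)-G(y_0)|\le K'\|\nabla G(y)\|^{1+\kappa}$ near $y_0$, for some $K'$ and some $\kappa\in(0,1]$. Apply it to the restriction of $F$ to the affine hull of each face of $C$, and cover each closed face by finitely many of the resulting neighborhoods. Let $V$ consist of the values of $F$ at their centers and at the vertices.

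At a point $y$ in the relative interior of a face, $\mathcal N(y)$ is orthogonal to the face. So the gradient along the face has norm at most $\sigma_F(y)$. Taking the smallest exponent gives $\operatorname{dist}(F(y),V)\le K''\sigma_F(y)^{1+\kappa}$ on $C$.

Now (16) gives (15), since $r$ is bounded. At a maximizer $r=0$, so $F^*\in V$. Finally, (15) gives $|U(\eta)|=O(\eta^{1+\kappa})$. ■

**Lemma 5**

*(a) If steps $t_0,\dots,T$ of a run are accurate, then $F$ does not decrease during these steps, and for every integer $J\ge0$,*

$$\lambda_{T+1}-\lambda_{t_0}\le3\sqrt H\,2^J\big(F^*-F(x_{t_0})\big)+6\sqrt H\sum_{J\le i\le\log_2T}b_i. \tag{17}$$

*If $t_0=1$, then $\lambda_{T+1}\le K(1+\log T)^K$, and $\lambda_{T+1}\le K$ in the finite case.*

*(b) Suppose a run has completed $T$ steps by tick $k$, and $T+1\ge2\lambda_{T+1}$. Then one of these steps is a rest with threshold at most $60H\lambda_{T+1}^{3/2}\sqrt{\Lambda_k/T}$.*

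*Proof:* (a) By (13), the intervals $[F(x_t),F(x_{t+1})]$ of the moves have disjoint interiors. The moves with $\eta_t>2^{-J}$ therefore increase $\lambda$ by at most the first term of (17).

If $2^{-i-1}<\eta_t\le2^{-i}$, the interval lies in $U(2^{-i})$ by Lemma 2. So by (13), all such moves together increase $\lambda$ by at most

$$3\sqrt H\,2^{i+1}|U(2^{-i})|=6\sqrt H\,b_i .$$

Only $i\le\log_2T$ can occur, because $\eta_t>\tau_t\ge T^{-1/2}$. This proves (17). For the remaining claims, take $J=0$ and use Lemma 4(a),(b) together with $F^*-F\le n\log(1/\delta)$.

(b) Let $t^*\le T$ be the last rest, with $t^*=0$ if there is none. By (10),

$$\lambda_{T+1}=\lambda_{t^*+1}\frac{T+1}{t^*+1}\ge\frac{T+1}{t^*+1}.$$

The hypothesis then gives $t^*\ge T/(2\lambda_{T+1})>0$. Substitute this in the definition of $\tau_{t^*}$. ■

We can now prove the main result.

**Theorem 1** *Let the measurements be i.i.d. with any law $\pi$. Almost surely, the estimates of Section III converge to a point $\hat x(\infty)\in C$ with $F(\hat x(\infty))=F^*$, and*

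$$\sum_k\|\hat x(k+1)-\hat x(k)\|<\infty,\qquad r(\hat x(k))=O(\psi_k).$$

*Moreover, with the exponent $\kappa=\kappa(\pi)>0$ of Lemma 4, almost surely*

$$F^*-F(\hat x(k))=O(\psi_k^{1+\kappa}),\qquad\|\hat x(k)-\hat x(\infty)\|=O(\psi_k^{\kappa}).$$

*The implied constants may be random.*

*Proof:* We work on the almost sure event where the following hold.

- All but finitely many steps are accurate (Lemma 1).
- For all large $j$, the $j$th restart average is within $1/(2j)$ of $F(\xi_j)-F(z_j)$. This follows from Hoeffding's inequality and the Borel–Cantelli lemma.
- The points $\xi_j$ visit every nonempty relatively open subset of $C$ infinitely often.

*The values tend to $F^*$.* For large $j$, a restart from $\xi_j$ implies $F(z_{j+1})\ge F(\xi_j)>F(z_j)$. Without a restart, $F(z_{j+1})\ge F(z_j)$ by Lemma 5(a). So $F(z_j)$ eventually increases to a limit $F_\infty$.

Suppose $F_\infty<F^*$. Then $F(\xi_j)>(F_\infty+F^*)/2$ for infinitely many $j$. For large such $j$ a restart occurs, which gives $F(z_{j+1})>F_\infty$. This is impossible, so $F_\infty=F^*$.

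*There are finitely many restarts.* Suppose not. For large $j$, the run in progress at tick $2\cdot4^j$ has only accurate steps and has completed at least $4^j$ of them. It started from some $\xi_{j'}$ with $F(\xi_{j'})>F(z_{j'})$, and $j'\to\infty$ as $j\to\infty$.

By Lemmas 5 and 2, this run has rested at a point $w_j$ with

$$r(w_j)=O(j^K2^{-j}),\qquad F(\xi_{j'})\le F(w_j)\le F(z_j).$$

Thus $F(w_j)\to F^*$, so the point of $V$ nearest to $F(w_j)$ is eventually $F^*$. By (15),

$$F^*-F(z_j)\le F^*-F(w_j)<1/(2j)$$

for large $j$. The restart average is then below $1/j$ for all large $j$, a contradiction.

*The last run converges.* Its steps are accurate from some time on. By (17) and Lemma 4(c), $\lambda_t$ increases to a finite limit $\lambda_\infty$. By (11), the sequence $x_t$ has finite length. Its limit $\hat x(\infty)$ satisfies $F(\hat x(\infty))=\lim F(z_j)=F^*$.

By Lemma 5(b), the smallest threshold of a rest up to tick $k$ is $O(\sqrt{\Lambda_k/k})=O(\psi_k)$. Each individual threshold is positive. So for large $k$ we have $\hat x(k)=x_{t(k)}$, where $t(k)$ is an accurate rest of the last run, and $t(k)$ is nondecreasing and unbounded. This proves convergence and finite length of the output. Lemma 2 gives $r(\hat x(k))=O(\psi_k)$.

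*Rates.* Since $F(\hat x(k))\to F^*$, inequality (15) gives $F^*-F(\hat x(k))=O(\psi_k^{1+\kappa})$. Apply (17) with $t_0=t(k)$, $T\to\infty$ and $\psi_k\le2^{-J}<2\psi_k$. Both terms are $O(\psi_k^\kappa)$, and (11) gives the bound on $\|\hat x(k)-\hat x(\infty)\|$. ■

The constants in Theorem 1 depend on the law. The next theorem shows that the residual has exponent $1/2$ uniformly, however close the law is to a degenerate one.

**Theorem 2** *There is $K=K(C,n)$ such that, for i.i.d. measurements with any law and with probability at least $1-\alpha$,*

$$r(\hat x(k))\le K(1+\log k)^K\sqrt{\Lambda_k/k}\qquad\text{for all }k\ge1.$$

*In the finite case the factor $(1+\log k)^K$ can be omitted, with $K$ depending also on the list of measurements.*

*Proof:* By Lemma 1 we may assume that all steps are accurate. Let $L=K(1+\log k)^K$, or $L=K$ in the finite case, be the bound on $\lambda$ from Lemma 5(a).

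Each block of ticks $(4^j,4^{j+1}]$ lies within a single run, and there is no restart before tick 16. So by tick $k$ some run has completed $T$ steps with $k/6\le T\le k$.

If $T+1\ge2L$, Lemma 5(b) gives a rest with threshold at most $60HL^{3/2}\sqrt{6\Lambda_k/k}$. The threshold of the output is no larger, and Lemma 2 applies. Otherwise $k<12L$, and $r\le n/\delta\le(n/\delta)\sqrt{12L/k}$. ■

It remains to compare the recursion with exact EM. Call a coordinate $e$ *used* if $\mathbf E\sum_\chi\chi_eZ(\chi)>0$, and call a row used if it contains a used coordinate.

**Theorem 3** *Under the assumptions of Theorem 1, almost surely, on every used row,*

$$M_k(\hat x(k))-\hat x(k)=O(\psi_k),\qquad M_k(\hat x(\infty))-\hat x(\infty)=O(\psi_k).$$

*Proof:* The functions $c(\cdot;Z_t)$ are bounded i.i.d. elements of the Hilbert space $W^{D,2}((\delta,1)^D;\mathbb R^D)$, which embeds continuously in the bounded continuous functions. Apply (12) at the times $2^m$ and use the Borel–Cantelli lemma. This shows that $\bar S(x)=k^{-1}\sum_{t\le k}c(x;Z_t)$ satisfies, almost surely,

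$$\sup_{x\in C}\|\bar S(x)-c_\pi(x)\|=O(\psi_k).$$

For unused $e$ we have $\bar S_e=0$ almost surely. For used $e$ we have $c_{\pi,e}(x)\ge\delta^n\,\mathbf E\sum_\chi\chi_eZ(\chi)$. So there is $\mu>0$ such that, for large $k$, $\bar S_e\ge\mu$ on $C$ for all used $e$.

Fix $x\in C$ and a used row $I$. Let $y=M_k(x)$, and let $h$ equal $y-x$ on $I$ and zero elsewhere. Let $h'$ be the restriction of $h$ to the used coordinates.

For large $k$, every unused $e\in I$ has $y_e=\delta$. Otherwise, shifting mass from $e$ to a used coordinate of $I$ would increase the objective in (3) at rate at least $k\mu-O(1)>0$. So $h_e\le0$ for unused $e$. Since $\sum_eh_e=0$, it follows that $\|h\|_1\le2\|h'\|_1$, and hence $\|h\|^2\le4D\|h'\|^2$.

The maximization in (3) separates over the rows, and $\log(y_e/x_e)\le h_e/x_e-h_e^2/2$ for $e\in I$. Comparing $y$ with $x$ on row $I$ and using (7), we obtain

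$$\frac{\mu}{8D}\|h\|^2\le\langle\nabla F(x),h\rangle+O(\psi_k)\|h\|\le2r(x)^2+O\big(r(x)+\psi_k\big)\|h\|.$$

Thus $\|h\|=O(r(x)+\psi_k)$, uniformly in $x$. Now use Theorem 1 and $r(\hat x(\infty))=0$. ■

Unused rows do not enter the likelihood, and on them $M_k$ returns the maximizer of $R_k$. One may report that maximizer on rows that no measurement has yet involved. It is constant for tracking, and for routing it converges because $\hat\beta(k)$ does. With this convention both estimates converge, and their limits are asymptotic fixed points of exact EM on all rows.

## V. Optimality of the Rate

Iterated logarithms are a familiar cost of accuracy at all times [27]. We give a direct argument for the present model.

**Theorem 4** *Consider the routing parameters of the network in Proposition 1, with $\delta\le1/10$. Suppose each tick brings an independent probe, which activates sensor 1 with probability $q$ and sensor 2 otherwise. Let $\tilde x(k)\in C$ be any estimator based on the first $k$ probes, possibly randomized and with unlimited memory. For almost every $q\in(1/3,2/3)$, almost surely,*

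$$\limsup_{k\to\infty}\ r(\tilde x(k))/\psi_k\ge2/5 .$$

*Proof:* Write $\theta_1,\theta_2$ for the entries of $\tilde x(k)$ for the transitions from $s$ to the two sensors, and put $\tilde q_k=\theta_1/(\theta_1+\theta_2)$. Here $F$ is concave, and row $s$ contributes $q\log\theta_1+(1-q)\log\theta_2$.

If $r(\tilde x(k))$ does not tend to zero, there is nothing to prove. If it does, then (7) and concavity give $F(\tilde x(k))\to F^*$. Hence $(\theta_1,\theta_2)\to(1-\delta)(q,1-q)$, and both limits exceed $\delta$. The difference of the two partial derivatives is

$$w=\frac{q-\tilde q_k}{(\theta_1+\theta_2)\,\tilde q_k(1-\tilde q_k)}\longrightarrow0 .$$

For large $k$, transferring mass $w/2$ from $\theta_2$ to $\theta_1$ is feasible in (4). This gives $r(\tilde x(k))\ge|w|/2\ge2|q-\tilde q_k|$. It therefore suffices to show that $|q-\tilde q_k|\ge\psi_k/5$ infinitely often.

Give $q$ the uniform prior on $[0,1]$, and let $m_k$ be the frequency of sensor 1 in the first $k$ probes. The posterior density at $u$ is proportional to $e^{-k\,\mathrm{KL}(m_k\|u)}$. We have

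$$2(u-m)^2\le\mathrm{KL}(m\|u)\le\frac{(u-m)^2}{u(1-u)}.$$

So for $u\in[1/4,3/4]$ the density is at least $\tfrac12\sqrt k\,e^{-6k(u-m_k)^2}$.

Let $k_j=401^j$, and let $m_j'$ be the frequency of sensor 1 over the ticks in $(k_j,k_{j+1}]$. Given $q$ and the past, Hoeffding's inequality yields

$$\mathbf P\big(|m'_j-q|>\psi_{k_j}/20\big)\le2(\log k_j)^{-2}. \tag{18}$$

Let $A_j$ be the event $|m_j'-\tilde q_{k_j}|\ge\psi_{k_j}/4$, which is observable at tick $k_{j+1}$.

Suppose $j$ is large and $m_{k_j}\in[0.3,0.7]$. Consider the points whose distance from $m_{k_j}$ is between $0.3\psi_{k_j}$ and $0.4\psi_{k_j}$, on the side away from $\tilde q_{k_j}$. Their posterior mass is at least $(\log k_j)^{-0.96}/20$. If $q$ is such a point, then by (18) the event $A_j$ has conditional probability at least $1/2$.

On $\{1/3<q<2/3\}$ we have $m_{k_j}\in[0.3,0.7]$ eventually. So the probabilities of $A_j$, conditional on the observations and randomization up to tick $k_j$, have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, $A_j$ occurs infinitely often.

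The bounds in (18) are summable, so $|m_j'-q|\le\psi_{k_j}/20$ for all large $j$. Hence $|q-\tilde q_{k_j}|\ge\psi_{k_j}/5$ infinitely often. Fubini's theorem gives the claim for almost every $q$. ■

This example belongs to the finite case. So the residual bound of Theorem 1 and the finite-case bound of Theorem 2 are optimal in $k$, including the iterated logarithm. The general bound of Theorem 2 is optimal up to its logarithmic factor.

## VI. Summary and Future Work

Recursive EM with fixed forgetting need not converge. For i.i.d. measurements and parameters bounded away from zero, a corrected recursion without forgetting converges to a global maximizer of the expected log-likelihood. It does so with linear memory and with a stationarity residual of the best possible order.

Several questions remain. Theorem 2 bounds the residual but not the time needed to reach the neighborhood of a global maximizer, for which we rely on random search. The exponent $\kappa$ in the parameter rate depends on the law. The constants deteriorate as $D$ grows or $\delta$ shrinks, and we have not optimized them or tested the estimator on data. Finally, the analysis does not cover drifting laws, adaptively scheduled probes, or the permutation clustering approximation to the E-step in [1].
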